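# Capacity Bounds for Mixed-Curvature Representations: Three Hyperbolic Planes Suffice for Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which graphs can be represented in a product manifold whose dimension does not grow with the data. We prove that every weighted planar graph on $N$ vertices embeds into a product of three trees, and hence of three hyperbolic planes, with distortion $(\log N)^{O(1)}$. The same holds for graphs of bounded genus, and two planes suffice for bounded treewidth. For every proper minor-closed class, three planes give distortion $\exp(O(\sqrt{\log N}))$. These embeddings are implemented by hyperbolic neural networks with one hidden layer. The numbers of factors are optimal: with one factor fewer the distortion is a power of $N$, whatever the curvatures and the fixed dimensions of the factors. The polylogarithmic bounds are optimal up to their exponent, since graphs of treewidth two require distortion $\Omega(\log N/\log\log N)$ in all mixed-curvature spaces of fixed dimension.

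**Keywords:** Hyperbolic Neural Networks, Product Manifolds, Metric Embeddings, Planar Graphs, Products of Trees.

**MSC (2020):** 68T07, 30L05, 68R12, 05C10, 05C83.

## 1 Introduction

Trees are the standard example of data that benefit from a curved representation space. Every finite weighted tree embeds almost isometrically into a hyperbolic plane of suitable curvature (Sarkar, 2011). Kratsios, Hong and Sáez de Ocáriz Borde (2023) showed that hyperbolic neural networks (HNNs) implement these embeddings, while multi-layer perceptrons (MLPs) of fixed output dimension incur polynomial distortion.

Most networks, however, contain cycles. The usual response is to represent them in a product of hyperbolic, Euclidean and spherical factors (Gu et al., 2019; Bachmann et al., 2020; Sáez de Ocáriz Borde et al., 2023). This raises a basic question: can a product of *fixed dimension* represent a rich class of graphs that are far from being trees?

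Planar graphs are the natural test. They embed into Euclidean space with distortion $O(\sqrt{\log N})$ (Rao, 1999), and into $\ell_\infty^{O(\log N)}$ with constant distortion (Krauthgamer et al., 2005). Recent preprints give constant distortion in $L_1$ for planar and bounded-treewidth graphs (OpenAI, 2026a,b). In all these results the dimension grows with $N$, as it must for a normed target. Planar metrics also have tree covers of constant size (Chang et al., 2023). A tree cover approximates the metric by a *minimum* of tree metrics, so it does not give an embedding into their product.

The closest earlier work is in dimension theory. Following Dranishnikov (2003), Lang and Schlichenmaier (2005) showed that if $(X,d)$ has Nagata dimension $n$, then $(X,d^\alpha)$ embeds bi-Lipschitzly into a product of $n+1$ trees for all sufficiently *small* $\alpha$. Minor-free metrics have Nagata dimension at most two (Liu, 2023; Distel, 2023). However, replacing $d$ by a fixed power $d^\alpha$ already distorts a path polynomially.

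We show that three hyperbolic planes represent every planar graph with polylogarithmic distortion, and that two planes do so for bounded treewidth. To our knowledge, these are the first polylogarithmic bounds for either class in a product of boundedly many trees or hyperbolic planes. We also show that neither count can be lowered. In particular, a single hyperbolic factor incurs polynomial distortion already at treewidth two, even if boundedly many Euclidean and spherical dimensions are added.

The difficulty is that a few trees must be reused at every scale. To add a branch to a tree coordinate, we first make it locally constant. Doing this in the obvious way multiplies its Lipschitz constant by a fixed factor each time. We show that in these graph classes the factor can be reduced to $1+\eta$, at a cost in scale that is polynomial in $\eta^{-1}\log N$.

Several ingredients are borrowed. The construction of minors from distance layers follows Klein, Plotkin and Rao (1993) and Fujiwara and Papasoglu (2021). Our counting uses the heavy-light principle of Sleator and Tarjan (1983). Keeping the dimension fixed as $\alpha\to1$ parallels the theorem of Naor and Neiman (2012) for doubling spaces. Our logarithmic lower bound adapts the diamond-graph argument of Newman and Rabinovich (2003).

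**Outline.** Section 2 describes the representation spaces and networks, and Section 3 formalizes the representation problem. Section 4 states the lower and upper bounds. Section 5 proves them, and Section 6 concludes.

## 2 The Product Hyperbolic Neural Network Model

### 2.1 The Geometry of Mixed-Curvature Spaces

Let $\mathbb H^d_\kappa$ denote $d$-dimensional hyperbolic space of curvature $\kappa<0$. A *mixed-curvature space* is a product of hyperbolic spaces, Euclidean spaces and round spheres. The curvatures are arbitrary and may depend on the data. All products, including products of trees, carry the $\ell_2$ product metric.

We use two known facts.

**(S)** (Sarkar, 2011; see also Kratsios et al., 2023.) For every finite weighted tree there are $\kappa<0$ and a map of its vertices into $\mathbb H^2_\kappa$ that changes each distance by a factor between $1/2$ and $2$.

**(G)** (Gromov, 1987, §6.1.) There is an absolute constant $C_0$ with the following property. Any $n\ge2$ points in a hyperbolic space of curvature $-1/\rho^2$ admit a map to a finite weighted tree that increases no distance and decreases each by at most $C_0\rho\log n$.

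### 2.2 The Network Model

We use the HNNs of Ganea et al. (2018), in the formulation of Kratsios et al. (2023). When all hyperbolic biases are placed at the pole $o$, an HNN has the form $\exp_o\circ\,\Phi$, where $\Phi$ is a ReLU MLP and $\exp_o$ is a bijection from $\mathbb R^d$ onto hyperbolic space. Only this special case is needed. A *$k$-factor HNN* is a $k$-tuple of HNNs, viewed as a map
$$\mathbb R^n\to\mathbb H^2_{\kappa_1}\times\dots\times\mathbb H^2_{\kappa_k}.$$

## 3 Representation Learning with Latent Graph Structures

### 3.1 Latent Graph Structure

A *latent graph structure* on a set $V\subset\mathbb R^n$ of $N\ge2$ points is a connected graph $G=(V,\mathcal E,\mathcal W)$ with arbitrary positive edge weights. Its shortest-path metric is $d_G$. Throughout,
$$\ell=1+\log_2N.$$

The *geometric realization* $(X,d)$ of $G$ replaces each edge by an interval of the corresponding length. By a *vertex* of $X$ we always mean a point of $V$.

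Two disjoint connected subsets of $X$ *touch* if their union is connected. Disjoint connected sets that touch according to the edges of a graph $H$ give an $H$ minor in a subdivision of $G$. Subdivision preserves treewidth, and it preserves the exclusion of $K_{3,s}$ for $s\ge3$ and of $K_r$ for $r\ge4$. Planar graphs exclude $K_{3,3}$, and graphs of Euler genus $g$ exclude $K_{3,2g+3}$.

Liu (2023, Theorem 1.3) and Distel (2023) proved the following for $K_r$-minor-free weighted graphs. For each $\rho>0$, the vertices can be $3$-coloured so that every monochromatic chain with steps at most $\rho$ has diameter $O_r(\rho)$. Apply this at scale $4\rho$ to a subdivision with edges shorter than $\rho$, and take the closed $\rho$-neighbourhoods of the colour classes. This gives:

**(N)** If $G$ is $K_r$-minor-free, then for every $\rho>0$ there is a cover of $X$ by finite unions of closed intervals $U_0,U_1,U_2$ such that each component of $\{d(\cdot,U_c)<\rho\}$ has diameter at most $\gamma\rho$. Here $\gamma\ge1$ depends only on $r$.

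### 3.2 Representations as Embeddings

A map $f$ from $V$ to a metric space $(\mathcal R,d_{\mathcal R})$ has *distortion at most $D$* if, for some $a>0$,
$$a\,d_G(u,v)\le d_{\mathcal R}(f(u),f(v))\le aD\,d_G(u,v)\qquad\text{for all }u,v\in V.$$

## 4 Graph Representation Learning Results

### 4.1 Lower Bounds on Distortion in Mixed-Curvature Spaces

The following bounds apply to all maps, and therefore to all network architectures.

**Theorem 4.1 (Limits of Mixed-Curvature Representations).** For each $m$ there is $c_m>0$ such that the following hold for all large $N$. In each case $\mathcal M$ ranges over mixed-curvature spaces of dimension at most $m$.

(a) Some $N$-vertex weighted graph of treewidth two requires distortion at least $c_m\log N/\log\log N$ in every $\mathcal M$.

(b) Some $N$-vertex weighted graph of treewidth two requires distortion at least $N^{c_m}$ in every $\mathcal M$ with at most one hyperbolic factor.

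(c) Some $N$-vertex weighted planar graph requires distortion at least $N^{c_m}$ in every $\mathcal M$ with at most two factors.

### 4.2 Upper Bounds for Product HNN Embeddings of Latent Graphs

**Theorem 4.2 (Three Hyperbolic Planes Suffice).** There is an absolute constant $c$ such that the following hold for every latent graph structure $G$ on $N$ points.

(i) If $G$ is $K_{3,s}$-minor-free, in particular if it is planar or has bounded genus, then it embeds into a product of three trees with distortion $O_s((\log N)^c)$.

(ii) If $G$ has treewidth $t$, then it embeds into a product of two trees with distortion $O_t((\log N)^{ct})$.

(iii) If $G$ is $K_r$-minor-free, then it embeds into a product of three trees with distortion $\exp(O_r(\sqrt{\log N}))$.

The same bounds hold with hyperbolic planes in place of trees. They are attained by HNNs with one hidden layer of width $N$ per factor.

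No bound depends on the edge weights. The proof gives $c=243$, which we have not tried to optimize. Parts (i) and (ii) are the main results. Part (iii) is a by-product, and can be viewed as a quantitative form of the Lang–Schlichenmaier theorem.

**Corollary 4.3 (The Exact Number of Factors).** Let $\mathcal F$ be a proper minor-closed class containing all graphs of treewidth two. The least number of hyperbolic planes whose product represents all weighted graphs in $\mathcal F$ with distortion $N^{o(1)}$ is two if $\mathcal F$ has bounded treewidth, and three otherwise.

| Latent structure | Planes | Distortion | With one factor fewer |
|---|---|---|---|
| Trees (Sarkar; Kratsios et al.) | 1 | $1+\varepsilon$ | |
| Treewidth $t\ge2$ | 2 | $(\log N)^{O(t)}$ | $N^{\Omega(1)}$ |
| Planar or bounded genus | 3 | $(\log N)^{\Theta(1)}$ | $N^{\Omega(1)}$ |
| $K_r$-minor-free, $r\ge5$ | 3 | $\exp(O(\sqrt{\log N}))$ | $N^{\Omega(1)}$ |

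*Table 1: Worst-case distortion in products of hyperbolic planes.*

## 5 Theoretical Analysis

We first prove the lower bounds. We then deduce Theorem 4.2 from two lemmas, whose proofs occupy Section 5.3.

### 5.1 Proof of the Lower Bounds

**Lemma 5.1 (Reduction to Trees and Flat Factors).** Given a weighted graph $H$ and $D\ge1$, one can glue $m+1$ rescaled copies of $H$ at a vertex to obtain a graph $G$ with the following property. Suppose $G$ embeds with distortion $D$ into a mixed-curvature space $\mathcal M$ of dimension at most $m$. Then $H$ embeds with distortion $4D$ into a product obtained from $\mathcal M$ by replacing some hyperbolic factors with finite trees, and all remaining factors with Euclidean spaces of total dimension at most $2m$.

*Proof.* Let $H$ have $n$ vertices, minimum distance $1$ and diameter $\Delta$. Scale the copies by $K^i$, $0\le i\le m$, where $K>4mC_0D\Delta\log n$. After rescaling $\mathcal M$, the embedding is non-contracting and $D$-Lipschitz.

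Consider copy $i$ and a factor of curvature $-1/\rho^2$. If $\rho\ge D\Delta K^i$, the image lies in a ball of radius $\rho$. On that ball the logarithm map is $1$-Lipschitz and shrinks distances by a factor of at most $\sinh1<\pi/2$. If $C_0\rho\log n\le K^i/(4m)$, then (G) replaces the factor by a tree with additive loss at most $K^i/(4m)$.

Each factor fails both conditions for at most one $i$. Hence there is a copy for which every hyperbolic factor satisfies one of them. On spherical factors use the chordal metric, which loses a factor of at most $\pi/2$. The resulting map on this copy is $D$-Lipschitz and retains at least a fraction $2/\pi-1/4>1/4$ of every distance. ∎

*Proof of Theorem 4.1.* Gluing at a vertex and adding leaves preserve planarity and treewidth two. By Lemma 5.1, it suffices to construct, for each integer $D\ge2$, a graph $H$ with no non-contracting $D$-Lipschitz map $f$ into the relevant products of trees and $\mathbb R^{2m}$. Its size should be $\exp(O_m(D\log D))$ in (a), and $D^{O_m(1)}$ in (b) and (c). Recall that a ball of radius $R$ in $\mathbb R^k$ contains at most $(1+2R/\varepsilon)^k$ points that are $\varepsilon$-separated.

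*(a)* Put $M=(1+4D)^{3m}+1$. Start with one edge. In each of $2mD+1$ rounds, replace every edge by $M$ parallel paths, each consisting of two edges of half its length.

Let the target be $T_1\times\dots\times T_k\times\mathbb R^{2m}$ with $k\le m$. For an edge $uv$ of length $a$ from any round, set
$$S(uv)=\frac1a\sum_j d_{T_j}(f_j(u),f_j(v))\le mD.$$
For each of its $M$ midpoints $z$, let $e(z)$ be the sum over $j$ of the distances from $f_j(z)$ to the segment $[f_j(u),f_j(v)]$.

The midpoints are at mutual distance $a$. If $e(z)\le a/4$ for all of them, projection onto the segments gives $M$ points that are $a/2$-separated in a ball of radius $Da$ in $\mathbb R^{3m}$. This is impossible. So for some $z$,
$$S(uz)+S(zv)=2S(uv)+4e(z)/a>2S(uv)+1.$$
Thus the maximum of $S$ grows by at least $1/2$ per round and finally exceeds $mD$, a contradiction.

*(b)* Put $n=10D^2$ and $M=(1+2n)^{2m}+1$. Join a centre $o$ to each of $M$ tips by $M$ parallel paths of $n$ unit edges. Let the target be $T\times\mathbb R^{2m}$.

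Two tips have Euclidean coordinates within distance $n$, so their tree coordinates are at least $n$ apart. Hence some tip $v$ is at tree distance at least $n/2$ from $o$. Let $x\in T$ be the midpoint between their images.

Each of the $M$ paths from $o$ to $v$ has a vertex whose tree coordinate is within $D$ of $x$. This vertex is at graph distance at least $n/(4D)-1$ from both $o$ and $v$. So the $M$ chosen vertices are at mutual distance at least $5D-2\ge3D$. Their Euclidean coordinates are therefore $D$-separated in a ball of radius $Dn$, which contradicts the choice of $M$.

*(c)* We glue the graph from (b) to a second planar graph. By (b), only the target $T_1\times T_2$ remains to be excluded.

Put $\varepsilon=1/(7D)$. Triangulate the unit sphere $\mathbb S^2$ by $O(D^2)$ triangles of diameter at most $\varepsilon$, and weight the edges by Euclidean distance. Extend $f$ continuously to $\mathbb S^2$, using geodesics on the edges and geodesic coning from a vertex on each triangle. Balls in $T_1\times T_2$ are convex, so each triangle maps within $D\varepsilon$ of the image of that vertex. Consequently
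$$|x-y|\le d(f(x),f(y))+4D\varepsilon\qquad(x,y\in\mathbb S^2).$$

Triangulate $T_1\times T_2$ with mesh $\varepsilon$, and let $K$ be the union of the closed simplices meeting $f(\mathbb S^2)$. For each vertex $a$ of $K$, choose $g(a)\in\mathbb S^2$ with $d(f(g(a)),a)\le\varepsilon$. Extend $g$ affinely to a map $K\to\mathbb R^3$.

A simplex containing $f(x)$ is mapped within $6D\varepsilon<1$ of $x$. Hence $g$ avoids the origin, and $g\circ f$ is homotopic in $\mathbb R^3\setminus\{0\}$ to the inclusion of $\mathbb S^2$. It follows that $H_2(K)\ne0$. But $K$ lies in a contractible two-dimensional complex, which has no nonzero $2$-cycles. ∎

### 5.2 Proof of Theorem 4.2

Unless stated otherwise, functions on $X$ are real-valued, continuous and piecewise linear with finitely many pieces. The Lipschitz constant of such a function is its largest absolute slope. A number is *dyadic* if it is an integer power of two. Throughout, $\eta\le1/8$ is dyadic.

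#### Step 1 - Cutting a Graph Along Integer Level Sets

**Definition 5.2.** A graph has property $\mathrm{Cut}(h,\lambda,R)$, where $\lambda,R\ge1$, if the following holds for every choice of edge weights. For all $1$-Lipschitz $f_1,\dots,f_h$ on $X$, there are $\lambda$-Lipschitz $g_1,\dots,g_h$ with $\|g_i-f_i\|_\infty\le R$ such that every component of
$$\{x\in X:\ g_i(x)\notin\mathbb Z\text{ for all }i\}$$
has diameter at most $R$.

By rescaling, the same then holds with $\delta\mathbb Z$ and $R\delta$ in place of $\mathbb Z$ and $R$, for every $\delta>0$.

**Lemma 5.3 (Cutting Lemma).** There is an absolute constant $C$ such that the following hold.

(i) If $G$ is $K_{3,s}$-minor-free with $s\ge3$, it has $\mathrm{Cut}(2,\ 1+4\eta,\ Cs^3\ell^3\eta^{-4})$.

(ii) If $G$ has treewidth $t$, it has $\mathrm{Cut}(1,\ (1+4\eta)^{t+1},\ (C\ell/\eta)^{t+2})$.

(iii) If $G$ is $K_r$-minor-free, it has $\mathrm{Cut}(2,\gamma+1,\gamma+1)$.

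#### Step 2 - From Cuts to Products of Trees

**Lemma 5.4 (Embedding Lemma).** Suppose $G$ is $K_r$-minor-free and has $\mathrm{Cut}(h,\lambda,R)$ with $h\in\{1,2\}$. Put $\Lambda=\lambda(1+4\eta)^2$, and let $Q\ge128\lambda R/\eta^2$ be dyadic. Then $(V,d_G)$ embeds into a product of $h+1$ finite trees with distortion at most
$$(\gamma+4)\,Q^{27}\,N^{\log\Lambda/\log Q}.$$

#### Step 3 - Choosing Parameters and Implementing the Embedding

*Proof of Theorem 4.2.* The graphs in (i) and (ii) exclude $K_{s+3}$ and $K_{t+3}$ respectively, so Lemma 5.4 applies. Choose $\eta\in[1/(16\ell),1/(8\ell)]$ and the least admissible $Q$. Then $N^{\log\Lambda/\log Q}\le\Lambda^{\ell}$ is bounded independently of $N$. Moreover, $Q=O_s(\ell^9)$ in (i) and $Q=O_t(\ell^{2t+6})$ in (ii). For (iii), take $\eta=1/8$ and the least admissible $Q\ge2^{\sqrt\ell}$. This proves the three bounds for trees.

By (S), replacing each tree by a hyperbolic plane costs a factor of at most $4$.

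To implement the map, choose $a\in\mathbb R^n$ and an ordering of $V$ with $\langle a,v_1\rangle<\dots<\langle a,v_N\rangle$. Choose $b_i$ slightly below $\langle a,v_i\rangle$. The matrix with entries $\operatorname{ReLU}(\langle a,v_j\rangle-b_i)$ is then triangular and invertible. Hence a linear readout of these $N$ units takes any prescribed values on $V$. Composing with $\exp_o$ gives the HNN for each factor. ∎

*Proof of Corollary 4.3.* A minor-closed class of unbounded treewidth contains all planar graphs (Robertson and Seymour, 1986). Now combine Theorem 4.1(b),(c) with Theorem 4.2(ii),(iii). ∎

### 5.3 Details on the Proof of the Upper Bounds

For $\sigma>0$, define $\psi_\sigma:\mathbb R\to\mathbb R$ by
$$\psi_\sigma(k\sigma+y)=k\sigma+\min\{\sigma,\ (1+4\eta)(y-\eta\sigma)_+\}\qquad(k\in\mathbb Z,\ 0\le y\le\sigma).$$
This map is $(1+4\eta)$-Lipschitz, moves points by at most $4\eta\sigma$, and sends $[k\sigma-\eta\sigma,k\sigma+\eta\sigma]$ to $k\sigma$. If $\sigma$ and $\delta\le\eta\sigma$ are dyadic, then $\psi_\sigma(\delta\mathbb Z)\subset\eta\delta\mathbb Z$.

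To *clamp* a number to an interval is to replace it by the nearest point of that interval.

#### 5.3.1 The Embedding Lemma

Call $F=(f_0,\dots,f_h)$ *$\sigma$-anchored* if at every point of $X$ some coordinate lies in $\sigma\mathbb Z$. The next lemma raises one coordinate on a prescribed set and keeps $F$ anchored at a finer scale.

**Lemma 5.5 (One Refinement).** Assume $\mathrm{Cut}(h,\lambda,R)$ with $R$ dyadic. Let $\sigma$ and $\tau\le\eta^2\sigma/(8\lambda R)$ be dyadic. Let $F$ be $\sigma$-anchored with $1$-Lipschitz coordinates, let $0\le j\le h$, and let $U\subset X$ be a finite union of closed intervals. Then there is a $\tau$-anchored $F'$, with $\Lambda$-Lipschitz coordinates and $\|f_i'-f_i\|_\infty\le\sigma$, such that:

1. If $i\ne j$ and $f_i(x)\in\sigma\mathbb Z$, then $f_i'(x)=f_i(x)$.
2. If $x\in U$ and $f_j(x)\in\sigma\mathbb Z$, then every path from $x$ to $\{d(\cdot,U)\ge\sigma\}$ contains a point where $f_j'=f_j'(x)-\tau$.

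*Proof.* Assume $j=0$. Put $\delta=\eta\sigma/(4R)$, so that $\lambda\tau\le\eta\delta/2$. Apply the cutting property at scale $\delta$ to $f_1,\dots,f_h$. We obtain $g_i$ within $\eta\sigma/4$ of $f_i$ such that the components of
$$Z=\{g_i\notin\delta\mathbb Z\text{ for all }i\ge1\}$$
have diameter at most $\eta\sigma/4$.

For $i\ge1$, set $f_i'=\psi_\sigma\circ\psi_\delta\circ g_i$. These functions are $\Lambda$-Lipschitz. Since $|\psi_\delta\circ g_i-f_i|\le\eta\sigma/2$, they satisfy (1) and lie within $\sigma$ of $f_i$.

Let
$$Z'=\{\operatorname{dist}(g_i,\delta\mathbb Z)\ge\eta\delta\text{ for all }i\ge1\},\qquad E=U\cap f_0^{-1}(\sigma\mathbb Z).$$
Let $E'$ consist of $E$ and those points of $Z'$ whose component in $Z$ meets $E$. Define
$$w=(\tau-d(\cdot,E'))_+,\qquad f_0'=\psi_\sigma\circ f_0+w,$$
with $w=0$ if $E$ is empty.

The support of $w$ lies within $\eta\sigma/4+\tau$ of $E$. It is therefore contained in the open set $\{d(\cdot,E)<\eta\sigma\}$, on which $\psi_\sigma\circ f_0$ is locally constant. So the slopes of the two summands never add, and $f_0'$ is $(1+4\eta)$-Lipschitz. Also $|f_0'-f_0|\le4\eta\sigma+\tau\le\sigma$.

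For (2), follow the path until $w$ first vanishes. Along this part, $\psi_\sigma\circ f_0$ is constant while $w$ passes from $\tau$ to $0$.

It remains to check that $F'$ is $\tau$-anchored. If $x\notin Z'$, then some $f_i'(x)$ lies in $\psi_\sigma(\delta\mathbb Z)\subset\tau\mathbb Z$. Now let $x\in Z'$. The ball of radius $\tau$ about $x$ lies in its component of $Z$. Hence $d(x,E')<\tau$ implies $x\in E'$, and so $w(x)\in\{0,\tau\}$. Choose $i$ with $f_i(x)\in\sigma\mathbb Z$. Then $f_i'(x)$ equals $f_i(x)$ if $i\ge1$, and $f_0(x)+w(x)$ if $i=0$. In both cases it lies in $\tau\mathbb Z$. ∎

*Proof of Lemma 5.4.*

**Overview:** *Each real function determines a tree through the components of its superlevel sets. Iterating Lemma 5.5 produces $h+1$ functions whose trees embed a power $d^\alpha$ of the metric. Reweighting the edges in advance removes the power.*

*Step 1 - Trees from Functions.* For any continuous $f$ on $X$, put
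$$m_f(x,y)=\sup_P\min_Pf,\qquad D_f(x,y)=f(x)+f(y)-2m_f(x,y),$$
where $P$ ranges over paths from $x$ to $y$. Then $m_f(x,z)\ge\min\{m_f(x,y),m_f(y,z)\}$.

Take an interval $[\min f,f(x)]$ for each $x\in V$, and glue the intervals of $x$ and $y$ up to height $m_f(x,y)$. The inequality makes the gluings consistent. The result is a finite tree in which the top endpoints are at distances $D_f$.

*Step 2 - Reweighting.* Let $\alpha=\log Q/\log(\Lambda Q)$. From now on, let $(X,d)$ be the realization of $G$ with weights $\mathcal W^{1/\alpha}$. For vertices $x,y$, the number $d(x,y)^\alpha$ is the least $\ell_{1/\alpha}$ norm of the original weights along a path from $x$ to $y$. Simple paths have fewer than $N$ edges, so Hölder's inequality gives
$$N^{\alpha-1}d_G\le d^\alpha\le d_G\quad\text{on }V.\tag{5.1}$$

*Step 3 - Iteration.* Round $R$ up to a dyadic number. Fix a dyadic $\sigma_0\ge\operatorname{diam}X$, and put
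$$\sigma_n=\sigma_0Q^{-n},\qquad d_n=\Lambda^nd,\qquad q=3(h+1).$$
Starting from $F_0=0$, we construct $\sigma_n$-anchored maps $F_n$ whose coordinates are $1$-Lipschitz for $d_n$. To pass from $F_n$ to $F_{n+1}$, apply Lemma 5.5 in the metric $d_n$, with $\sigma=\sigma_n$ and $\tau=8\sigma_{n+1}$. The hypothesis on $Q$ permits this choice.

The steps are grouped into blocks of length $q$. For the block starting at $n$, take the cover (N) for $d_n$ at scale $\sigma_n$. For $c=0,1,2$ in turn, perform the $h+1$ steps with $U=U_c$ and $j=0,\dots,h$.

The maps $F_n$ converge uniformly to a continuous map $(f_0,\dots,f_h)$. Each of its coordinates is within $2\sigma_n$ of the corresponding coordinate of $F_n$.

*Step 4 - Distortion.* Fix $x\ne y$. Let $n$ be the least multiple of $q$ with $d_n(x,y)>\gamma\sigma_n$. Then $n\ge q$.

On a geodesic from $x$ to $y$, each $f_j$ varies by at most $d_{n-q}(x,y)+4\sigma_{n-q}$. Hence
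$$D_{f_j}(x,y)\le2(\gamma+4)\sigma_{n-q}\qquad\text{for all }j.\tag{5.2}$$

For the lower bound, consider the block starting at $n$ and choose $c$ with $x\in U_c$. By (N), every path from $x$ to $y$ reaches $d_n$-distance $\sigma_n$ from $U_c$. When the steps for $U_c$ begin, some coordinate $j$ has its value at $x$ in the current lattice. By Lemma 5.5(1), this value is unchanged until the step $k$ that treats $U_c$ and $j$.

Since $d_k\ge d_n$ and $\sigma_k\le\sigma_n$, Lemma 5.5(2) applies at that step. On every path from $x$ to $y$, coordinate $j$ of $F_{k+1}$ falls $8\sigma_{k+1}$ below its value at $x$. A drop of at least $4\sigma_{k+1}$ survives in the limit. Thus
$$D_{f_j}(x,y)\ge4\sigma_{n+q}\qquad\text{for some }j.\tag{5.3}$$

Finally, $(\Lambda Q)^\alpha=Q$. The choice of $n$ therefore gives
$$Q^{-n}<\big(d(x,y)/(\gamma\sigma_0)\big)^\alpha\le Q^{q-n}.$$
Together with (5.2) and (5.3), this shows that $(V,d^\alpha)$ embeds into the product of the $h+1$ trees with distortion at most $(\gamma+4)Q^{3q}$. The lemma follows from (5.1), since $3q\le27$ and $1-\alpha\le\log\Lambda/\log Q$. ∎

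#### 5.3.2 Two Approximation Lemmas

A *$\beta$-cell* of a function $p$ is a component of $\{p\notin\beta\mathbb Z\}$. The next lemma changes a Lipschitz function so that, on each cell containing a vertex, it measures the distance to a single connected set. The Lipschitz constant does not increase.

**Lemma 5.6 (Connected Guards).** Let $Y\subset X$ be compact and connected, with its own path metric $d_Y$. Let $f$ be $L$-Lipschitz on $Y$, where $L\ge1$, and let $\beta>0$. There is an $L$-Lipschitz $p$ on $Y$ with $\|p-f\|_\infty\le6\ell\beta$ whose $\beta$-cells $Z$ have the following properties.

- If $Z$ contains no vertex, it has diameter at most $2\beta$.
- If $Z$ contains a vertex, there are an integer $i$ and a closed connected set $A\subset Y\setminus Z$, called its *guard*, such that $p=i\beta+L\,d_Y(\cdot,A)<(i+1)\beta$ on $Z$.

*Proof.* By rescaling the values and the metric, assume $L=\beta=1$. All distances are taken in $Y$.

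Let $S_i=\{f\le i\}$ for $i\in\mathbb Z$. We build closed sets $A_i$, starting with $A_i=\varnothing$ for $i<\min f$. To obtain $A_i$, begin with the union of $S_i$ and the closed $1$-neighbourhood of $A_{i-1}$. While some vertex is within distance $3$ of two distinct components, add shortest paths from it to both. Each addition reduces the number of components, so the process stops.

Put $\varphi(0)=0$ and $\varphi(k)=1+\log_2k$ for $k\ge1$. We claim that, throughout stage $i$, each component with $k$ vertices lies within distance $6\varphi(k)$ of $S_i$.

At the start of the stage this follows by induction, because $S_i$ contains the $1$-neighbourhood of $S_{i-1}$. Suppose next that we join components with $k_1\ge k_2$ vertices. The added paths lie within distance $6$ of the second component. The merged component has $k\ge\max\{1,2k_2\}$ vertices, so $\varphi(k)\ge\varphi(k_2)+1$. This proves the claim. In particular,
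$$S_i\subset A_i\subset\{f\le i+6\ell\}.$$

Set $p=\min_i\big(i+d_Y(\cdot,A_i)\big)$. Then $p$ is $1$-Lipschitz and $f-6\ell\le p\le f+1$. For $j\le i$, the set $A_i$ contains the closed $(i-j)$-neighbourhood of $A_j$. It follows that $\{p\le i\}=A_i$, and that $p=i+d_Y(\cdot,A_i)$ wherever $i<p<i+1$.

Let $Z$ be a cell with values in $(i,i+1)$. An interval in $Z$ with no interior vertex has length at most $2$, since its midpoint is within distance $1$ of $A_i$. This gives the first assertion.

Now suppose $Z$ contains a vertex. Each vertex $v\in Z$ is within distance $3$ of exactly one component $A(v)$ of $A_i$, and $d_Y(v,A(v))<1$. Vertices joined by an edge inside $Z$ are within distance $2$, so they determine the same component. Thus $A(v)=A$ does not depend on $v$. Every $x\in Z$ is within distance $2$ of a vertex of $Z$, so its nearest points in $A_i$ belong to $A$. ∎

**Lemma 5.7 (Rounding on Sparse Balls).** Let $\mu$ be a positive integer and $\rho\ge4\mu/\eta$. Let $S\subset X$ be finite, and suppose every open $\rho$-ball centred in $S$ contains at most $\mu$ points of $S$. Then every $1$-Lipschitz $f$ is within $6\mu$ of a $(1+\eta)$-Lipschitz $g$ that is integer-valued on the closed unit balls centred in $S$.

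*Proof.* We may assume $S\neq\varnothing$. For $z,z'\in S$, put
$$c(z,z')=\lfloor(1+\eta)(d(z,z')-2)_+\rfloor\ge(1+\eta)d(z,z')-4.$$
Let $v(z)$ be the minimum of
$$\lfloor f(z_0)\rfloor+\sum_{i=1}^kc(z_{i-1},z_i)$$
over chains $z_0,\dots,z_k=z$ in $S$ with $k\ge0$. Then $v(z)$ is an integer, $v(z)\le f(z)$, and $|v(z)-v(z')|\le c(z,z')$.

The minimum is attained by a chain of distinct points. Let $L$ be its length. Any $\mu$ consecutive steps have total length at least $\rho$, so $k\le\mu(1+L/\rho)$. The sum of the costs is therefore at least $(1+\eta)L-4k\ge L-4\mu$. Hence $v(z)\ge f(z)-4\mu-1$.

The function
$$x\mapsto\min_{z\in S}\big(v(z)+(1+\eta)(d(x,z)-1)_+\big)$$
is $(1+\eta)$-Lipschitz and equals $v(z)$ on the unit ball about $z$. Clamp it pointwise to $[f-6\mu,f+6\mu]$. This does not change it on those balls. ∎

#### 5.3.3 The Cutting Lemma

*Proof of Lemma 5.3(i).*

**Overview:** *The first function divides $X$ into thin slabs. Excluding $K_{3,s}$ shows that each slab can be severed by a few unit balls. We sever different slabs in different places, so that the balls are sparse and the second function can be rounded on all of them.*

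*Step 1 - Thin Slabs.* Put $\mu=\lceil s(\ell+1)\rceil$ and $b=\lceil4\mu/\eta^2\rceil$. Apply Lemma 5.6 to $f_1$ on $X$ with $\beta=b$, obtaining $p$. Set $g_1=\psi_b\circ p$. This function is $(1+4\eta)$-Lipschitz and lies within $7\ell b$ of $f_1$.

A connected set on which $g_1$ avoids $\mathbb Z$ lies in a $b$-cell $Z$ of $p$. Cells without vertices have diameter at most $2b$ and need no further work. If $Z$ has guard $A$, the connected set lies in one of the *slabs*
$$\Sigma_i=\{x\in Z:\ \theta_i\le d(x,A)\le\theta_{i+1}\},\qquad\theta_i=\eta b+\frac{i}{1+4\eta},\quad0\le i<b.$$
Since $\theta_b\le(1-\eta)b$, every slab is at distance at least $\eta b$ from $X\setminus Z$.

For each $x\in Z$ choose a shortest path to $A$, called its *descent*, so that descents coincide once they meet. A descent has length less than $b$ and stays in $Z$ until its endpoint.

The *root* of $x\in\Sigma_i$ is the point of its descent at distance $\theta_i$ from $A$. Points with a common root form a *cluster*. The clusters partition $\Sigma_i$ into finitely many connected sets. Within a cluster, each point is joined to the root by a path of length at most $1$.

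*Step 2 - Where to Cut.* Fix a vertex $o\in Z$, and let $u(x)$ be the length of a shortest path in $Z$ from $o$ to $x$. Consider the levels $a\in\{0,10b,20b,\dots\}$. Assign to level $a$ the slab with index
$$i(a)=a/(10b)\bmod b.$$

Let $W$ be a component of $\{u\ge a\}$. Its *children* are the components of $\{u\ge a+6b\}$ that it contains. If it has any, choose a child $W^*$ with the most vertices and call the others *light*. We claim that
$$\text{each point of }Z\text{ lies in a light child for at most }\ell\text{ levels }a.\tag{5.4}$$
Indeed, a component without vertices is an interval on which $u$ is concave, so it has at most one child. Thus the parent of a light child contains a vertex, and the light child has at most half as many. The components containing a given point are nested, which proves (5.4).

Put $I=\{u\le a+b\}$, a connected set. A *crossing* for $(a,W)$ is a simple path in $\Sigma_{i(a)}$ from $I$ to $W^*$ whose interior avoids both sets. A crossing lies in $W\cap\{u\ge a+b\}$. It meets $W^*$ only at its endpoint, where $u=a+6b$.

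*Step 3 - Fewer Than $s$ Clusters Meet All Crossings for $(a,W)$.* Form a graph on the clusters of $\Sigma_{i(a)}$ that meet a crossing, joining two clusters when they touch. Each crossing gives a walk in this graph from a cluster meeting $I$ to a cluster meeting $W^*$.

If the assertion fails, Menger's theorem gives $s$ disjoint connected unions of clusters $Y_1,\dots,Y_s$, each meeting both $I$ and $W^*$. In each $Y_j$, take a simple path $P_j$ from $I$ to $W^*$ whose interior avoids both. Choose $x_j\in P_j$ with $u(x_j)=a+3b$. Until it reaches $A$, the descent of $x_j$ satisfies $a+2b<u<a+4b$. It therefore avoids $I$ and $W^*$.

Let $M_j\subset Y_j$ be the interior of $P_j$ together with the descent of $x_j$ as far as its root. Let $B$ be $A$ together with the parts of these descents strictly beyond their roots. Then $B$ is disjoint from the slab.

The sets $I,W^*,B,M_1,\dots,M_s$ are disjoint and connected, and each $M_j$ touches each of the first three. This gives a $K_{3,s}$ minor, a contradiction.

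For every $Z$, $a$ and $W$, choose fewer than $s$ clusters of this graph that together meet all crossings, and *mark* their roots.

*Step 4 - The Marked Roots Are Sparse.* Let $z\in Z$ be a marked root, and let $z'$ be a root marked for $(a,W)$ with $d(z,z')<\eta b$. The geodesic between them stays in $Z$. So $z$ is joined in $Z$ to a point $y$ of a crossing for $(a,W)$ by a path of length less than $\eta b+1\le b$.

Since $u(y)\ge a+b$, this path stays in $\{u\ge a\}$. Hence $z\in W$, and so $z$ and $a$ determine $W$. At most one level satisfies $a\le u(z)<a+7b$. If instead $u(z)\ge a+7b$, the path stays in $\{u>a+6b\}$. Then $z$ lies in the same child as $y$, and this child is light.

By (5.4), there are at most $\ell+1$ possibilities for $(a,W)$. Thus at most $\mu$ marked roots lie in the open $\eta b$-ball about $z$. Lemma 5.7, with $\rho=\eta b$, gives a $(1+\eta)$-Lipschitz $g_2$ within $6\mu$ of $f_2$ that is integer-valued on all chosen clusters.

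*Step 5 - The Remaining Paths Have Small Diameter.* Let $P$ be a simple path on which $g_1$ and $g_2$ both avoid $\mathbb Z$. By Step 1 we may assume that $P$ lies in a slab $\Sigma_i$. By Step 4 it contains no crossing. Put $D=10b^2(\ell+2)$.

Suppose that $u(y)-u(x)>D$ for some $x,y\in P$. Then $[u(x),u(y)-6b]$ contains more than $\ell$ levels $a$ with $i(a)=i$. By (5.4), for one of them $y$ lies in a child $W^*$, while $x\in I$. So $P$ contains a crossing, a contradiction. Therefore $u(P)\subset[u_0,u_0+D]$, where $u_0=\min_Pu$.

If $u_0\le4b$, then $\operatorname{diam}P\le2(D+4b)$. Suppose instead that $u_0>4b$ and $\operatorname{diam}P\ge3s(D+5b)$. Choose $x_1,\dots,x_s\in P$ at mutual distances greater than $2(D+5b)$.

Let $\zeta_j$ be the initial part of a shortest path in $Z$ from $x_j$ to $o$, stopped when $u=u_0-4b$. Let $y_j\in\zeta_j$ be the point with $u=u_0-2b$. Define $M_j$ to be $\zeta_j\cap\{u_0-4b<u<u_0\}$ together with the descent of $y_j$, omitting its endpoint in $A$.

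Each $M_j$ is connected and lies within distance $D+5b$ of $x_j$, so these sets are disjoint. They all lie in $\{u_0-4b<u<u_0\}\subset Z$. Hence each is disjoint from, and touches, each of the three disjoint connected sets
$$A,\qquad\{u\le u_0-4b\},\qquad P\cup\bigcup_j\big(\zeta_j\cap\{u\ge u_0\}\big).$$
This again gives a $K_{3,s}$ minor. We conclude that $\operatorname{diam}P=O(sD)=O(s^3\ell^3\eta^{-4})$. ∎

*Proof of Lemma 5.3(ii).*

**Overview:** *We apply Lemma 5.6 repeatedly inside its own cells. A final cell of large diameter would run alongside $t+2$ disjoint guards, which treewidth $t$ does not allow.*

*Step 1 - Nested Cells.* Put $k=t+2$, $M=\lceil12\ell/\eta\rceil$ and $\beta_j=M^{k-j}$ for $1\le j\le k$. Obtain $p_1$ by applying Lemma 5.6 to $f_1$ on $X$ at scale $\beta_1$.

Suppose $p_j$ is given, and write $b=\beta_j$. Let $Z$ be a $b$-cell of $p_j$, with values in $(a,a+b)$. On each component $Y$ of
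$$Z\cap\{a+\eta b/2\le p_j\le a+b-\eta b/2\},$$
apply Lemma 5.6 at scale $\beta_{j+1}$ to the function $a+(1+4\eta)(p_j-a-\eta b)$. The error is at most $\eta b/2$. So the result is at most $a$ where $p_j=a+\eta b/2$, and at least $a+b$ where $p_j=a+b-\eta b/2$.

Define $p_{j+1}$ on $Y$ by clamping this result to $[a,a+b]$. Outside all the sets $Y$, put $p_{j+1}=\psi_b\circ p_j$, which takes values in $b\mathbb Z$ there. The two definitions agree on the boundaries.

The Lipschitz constant grows by a factor of at most $1+4\eta$, and $|p_{j+1}-p_j|\le\beta_j$. Each $\beta_{j+1}$-cell of $p_{j+1}$ is a cell supplied by Lemma 5.6. It lies, together with its guard, inside a $\beta_j$-cell of $p_j$.

Take $g_1=p_k$. It is $(1+4\eta)^{t+1}$-Lipschitz and lies within $(6\ell+2)\beta_1$ of $f_1$.

*Step 2 - The Final Cells Are Small.* A $1$-cell $Z_k$ of $g_1$ without vertices has diameter at most $2$. Otherwise, the cells $Z_k\subset\dots\subset Z_1$ have guards $A_k,\dots,A_1$. These are pairwise disjoint, because $A_j\cap Z_j=\varnothing$ and $A_{j+1}\subset Z_j$. Every point of $Z_k$ is within distance $\beta_1$ of every guard.

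If $\operatorname{diam}Z_k>3k\beta_1$, we can choose $k$ disjoint closed balls $B_1,\dots,B_k$ of radius $\beta_1$ centred in $Z_k$. Each ball meets each guard. Subdivide $G$ so that all these sets are subgraphs.

The connected subgraphs $A_i\cup B_j$ intersect pairwise. By the Helly property of subtrees, every tree decomposition has a bag meeting all of them. A bag with fewer than $k$ vertices misses some $A_i$ and some $B_j$. So the treewidth is at least $k-1=t+1$, a contradiction. ∎

*Proof of Lemma 5.3(iii).* Take the cover (N) at scale $1$. For $i=1,2$ and each component $K$ of $\{d(\cdot,U_i)<1\}$, choose an integer $m_K$ with $|f_i-m_K|\le\gamma+1$ on $K$. Define $g_i$ on $K$ by clamping $f_i(x)$ to the interval with centre $m_K$ and radius $(\gamma+1)d(x,U_i)$. Elsewhere put $g_i=f_i$.

Then $g_i$ is continuous and $(\gamma+1)$-Lipschitz, lies within $\gamma+1$ of $f_i$, and is integer-valued on $U_i$. The set where neither function is an integer lies in $U_0$, so its components have diameter at most $\gamma$. ∎

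## 6 Conclusion

The advantage of negative curvature in fixed dimension extends well beyond trees, provided that products are allowed. Six dimensions, arranged as three hyperbolic planes, represent every weighted planar graph with polylogarithmic distortion. A single hyperbolic space of any fixed dimension incurs polynomial distortion, as does Euclidean space. For these graphs, the number of factors therefore matters in a way that extra dimensions cannot replace.

These are asymptotic statements about representation, and they make no claim about training or numerical precision. Two questions remain open. The first is the correct power of $\log N$ for planar graphs, where our bounds are far apart. The second is whether Theorem 4.2(iii) can be made polylogarithmic. By Lemma 5.4, it would suffice to prove $\mathrm{Cut}(2,1+\eta,(\ell/\eta)^{O_r(1)})$ for $K_r$-minor-free graphs.
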